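# When the Expected Gradient Outerproduct Reduces Dimension: A Sard Threshold for Nonconvex Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Small eigenvalues of the expected gradient outerproduct (EGOP) are taken as a sign that a regression problem in $\mathbb R^d$ is effectively low-dimensional. The EGOP, however, records only derivatives inside the support of the input. If the support is not convex, the regression function can change unnoticed across its gaps. We ask what this costs.

We determine the minimax risk of Lipschitz regression, up to logarithmic factors, for every EGOP spectrum and for supports with $C^m$ boundary, $m>1$. Nonconvexity is free for all spectra if and only if $m\ge d-1$, the smoothness threshold of Sard's theorem. For an EGOP of rank $k$, the rate is $n^{-2/(2+k)}+n^{-3/(2+k+(d-k)/m)}$. We also find the rate of local averaging under the best Mahalanobis metric. Projection is inconsistent, while weighting on a smooth support pays exactly $2/7$ of a dimension for each irrelevant direction.

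## 1 INTRODUCTION

Nonparametric regression in many variables is feasible when the regression function $f$ varies little in most directions. A standard summary of this variation is the EGOP,
$$G\triangleq\mathbb E_X\left(\nabla f(X)\nabla f(X)^\top\right).$$
Trivedi, Wang, Kpotufe and Shakhnarovich [16] give a cheap estimator of $G$ and use it as a metric for local averaging. They motivate this by identifying the range of $G$ with the subspace on which $f$ depends. Their experiments weight directions rather than project them out, since $G$ need not have low rank.

Their assumptions allow the support $\mathcal X$ of $X$ to be nonconvex, and the identification can then fail. Let $X=(y,z)$ be uniform on the U-shaped set $\{y\le z^2\}\cap[-1,1]^2$, and let
$$f(y,z)=\operatorname{sign}(z)\max(y,0)^2 .$$
The range of $G$ is the $y$-axis. Yet $\mathbb E[f(X)\mid y]=0$, so projecting onto that range destroys the signal.

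This example is still essentially one-dimensional, because each arm can be fitted separately. But a support may have many arms, at many scales. This leads to our question: *when does the spectrum of the EGOP still determine the difficulty of regression?*

The answer depends on the smoothness $m$ of the boundary of $\mathcal X$. We give a formula for the minimax risk that holds for every spectrum. It agrees with the convex case for all spectra exactly when $m\ge d-1$. For rank $k$, it gives the $k$-dimensional rate exactly when $m\ge 2(d-k)/(k+2)$. Arms are born at critical points of linear functions on the boundary, which is how Sard's theorem enters.

We then return to the weighting of [16]. Even when $G$ has exact rank $k$, weighting succeeds where projection fails. It is nevertheless never minimax: its effective dimension is $k+2(d-k)/\min(3m,7)$.

Section 2 reviews earlier work and Section 3 gives the setup. The minimax risk is established in Section 4, and weighting is treated in Section 5.

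## 2 SUMMARY OF RELEVANT WORK

Most theory for the EGOP concerns recovering the subspace in the model $f(x)=g(Px)$; see the survey [4] and the recent results [20, 22]. In that model, kernel regression with a cross-validated metric attains a rate governed by the number of indices [6]. Gradient-based metrics are analyzed outside the index model in [13, 14], and localized in [11]. The active subspace literature bounds the error of projection by the trailing eigenvalues of $G$ [7, 21].

The guarantees we know pass from derivatives to differences of $f$ through a structural model, through integration along segments, or through an assumed Poincaré inequality on slices. That the shape of the support matters for defining dimension-reduction subspaces is classical [8]. We know of no rates that account for it. Our upper bound needs none of the three devices above, and our lower bounds show when the familiar conclusions become false.

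The proofs borrow from real algebraic geometry. Bounding near-critical values through local Taylor polynomials is Yomdin's idea [19]; it is used to count components of superlevel sets in [5]. Our parametrization lemma adapts Gromov's induction [10], as presented in [3], and covers by logarithmically many charts appear in [2]. We arrange for the charts to have nearly constant Jacobians, in boxes of arbitrary shape. This yields Poincaré inequalities rather than component counts, and so handles full-rank $G$. The failure of Sard's theorem at low smoothness goes back to Whitney [18].

## 3 SETUP AND DEFINITIONS

Fix $d\ge2$ and $m>1$. Write $m=\nu+\alpha$ with $\nu$ an integer and $0<\alpha\le1$. The norm $\|\cdot\|_{C^m}$ bounds the derivatives of order at most $\nu$ and the $\alpha$-Hölder constant of the $\nu$-th derivative. We use Euclidean norms, so it is rotation invariant.

We write $|A|$ for Lebesgue measure, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $3Q$, $5Q$ for concentric dilates of a cube $Q$. The constant $L$ below is fixed and sufficiently large in terms of $d$ and $m$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $(d,m,L)$.

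### 3.1 DISTRIBUTIONAL QUANTITIES AND ASSUMPTIONS

We observe $n$ independent copies of $(X,Y)$, where $X$ has law $\mu$.

**A1** (Noise). $Y=f(X)+\eta$, with $\eta\sim N(0,1)$ independent of $X$.

**A2** (Bounded gradient). $f:\mathbb R^d\to[-1,1]$ is $1$-Lipschitz.

**A3** (Boundary). $\mathcal X=\{\phi\ge0\}\subset B(0,1)$, where $\|\phi\|_{C^m}\le L$ and $\|\nabla\phi\|\ge1/L$ on $\{\phi=0\}$.

**A4** (Density). $\mu$ is supported on $\mathcal X$ and has a density between $1/L$ and $L$ there.

For $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$, let $\mathcal P(\lambda)$ contain the distributions satisfying A1–A4 for which the $i$-th largest eigenvalue of $G$ is at most $\lambda_i$ for all $i$. The minimax risk is
$$\mathcal R_n(\lambda)\triangleq\inf_{\hat f}\sup_{\mathcal P(\lambda)}\mathbb E\|\hat f-f\|_\mu^2 .$$
The estimator knows neither the support nor the eigenvectors of $G$.

### 3.2 THE RATE

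For $\epsilon,b\in(0,1]$, define
$$N_b(\epsilon)\triangleq b\prod_{i=1}^d\max\left\{b^{-1/m},\ \frac{\sqrt{b\wedge\lambda_i}}{\epsilon}\right\}.$$
This counts the parameters needed in a boundary layer of thickness $b$. In direction $i$, the second term is the resolution required by the variation of $f$. The first is the number of arms of height $b$ that a $C^m$ boundary can fit in a unit length.

Let $b_0=b_0(\epsilon)$ be the largest $b\le1$ with $b^2(b\wedge\lambda_1)\le\epsilon^2$. Note that $b_0\ge\epsilon^{2/3}$. Set
$$N(\epsilon)\triangleq\max_{b_0\le b\le1}N_b(\epsilon).$$
This function is continuous and nonincreasing, and $N(1)=1$. Hence there are unique $\epsilon_n,\bar\epsilon_n\in[n^{-1/2},1]$ with
$$n\epsilon_n^2=N(\epsilon_n),\qquad n\bar\epsilon_n^2=N_1(\bar\epsilon_n).$$
The second is our benchmark: $\bar\epsilon_n^2$ is the rate on convex supports (see the remark ending Section 4).

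## 4 THE MINIMAX RISK $\mathcal R_n(\lambda)$

Differences of $f$ can be controlled only along paths inside $\mathcal X$. The main difficulty is that a thin box can meet even a smooth support in many components, or in parts joined by narrow necks. We show that this happens for few positions of the box, and pass the exceptional boxes to the next scale.

Throughout, $\Lambda$ denotes a quantity of the form $C\log^C(e/\epsilon)$, which may change between lines. Omitted proofs are in the appendix.

**Theorem 1** (Main). *For every spectrum $\lambda$ and every $n\ge2$,*
$$c\,\epsilon_n^2\le\mathcal R_n(\lambda)\le C\,\epsilon_n^2\log^Cn .$$
*The lower bound holds even if $\mu$ is uniform on a known support.*

*Proof.* The lower bound is Lemma 7. For the upper bound, take $\epsilon=\epsilon_n$ and let $\hat f$ be the least squares estimator over the finite class $\mathcal G$ of Lemma 6. The excess loss of $g\in\mathcal G$ is $(f-g)^2+2\eta(f-g)$. It has mean $\|f-g\|_\mu^2$ and satisfies Bernstein's moment condition with variance factor $C\|f-g\|_\mu^2$ and scale $C$. Bernstein's inequality and a union bound give
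$$\mathbb E\|\hat f-f\|_\mu^2\le C\min_{g\in\mathcal G}\|g-f\|_\mu^2+\frac{C\log(2\,\#\mathcal G)}{n}\le\Lambda\epsilon_n^2.\qquad\square$$

**Corollary 1** (Sard threshold). *If $m\ge d-1$, then $\epsilon_n=\bar\epsilon_n$ for all $\lambda$ and $n$. If $m<d-1$, then $\sup_\lambda\epsilon_n/\bar\epsilon_n$ is at least a positive power of $n$.*

*Proof.* Put $\theta=(d-1)/m$. If $b_0\le b<1$, then $\sqrt{b\wedge\lambda_1}/\epsilon\ge1/b\ge b^{-1/m}$. So the factor $i=1$ of $N_b$ is at most that of $N_1$. Every other factor exceeds its counterpart by a ratio of at most $b^{-1/m}$. Thus $N_b\le b^{1-\theta}N_1$, and $N=N_1$ when $\theta\le1$.

For $\theta>1$, take $\lambda=(\beta,0,\dots,0)$ with $\beta=n^{-1/(3+\theta)}$. At $\epsilon=\beta^{3/2}$ we have $b_0=\beta$ and $N=\beta^{-\theta}=n\epsilon^2$. Hence $\epsilon_n^2=\beta^3$, whereas $\bar\epsilon_n^2=\beta^{(7+2\theta)/3}$. $\square$

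**Corollary 2** (Rank $k$). *Let $1\le k<d$. Over distributions satisfying A1–A4 with $\operatorname{rank}G\le k$, the minimax risk is, up to logarithmic factors,*
$$n^{-2/(2+k)}+n^{-3/(2+k+(d-k)/m)} .$$
*The first term dominates if and only if $m\ge2(d-k)/(k+2)$.*

*Proof.* Here $\lambda$ consists of $k$ ones followed by zeros. So $b_0=\epsilon^{2/3}$, and $N_b=\epsilon^{-k}b^{1+k/2-(d-k)/m}$ on $[b_0,1]$. The maximum is at an endpoint, and the two endpoints give the two terms. $\square$

### 4.1 BOUNDING THE NUMBER OF BAD BOXES

We first reduce to the region under a graph.

**Lemma 1.** *Assume A3. There is a constant $r_0\in(0,1)$ such that the following holds in any orthonormal coordinates. For every axis-parallel cube $Q$ of side $r_0$ meeting $B(0,1)$, there are a coordinate $t=\pm x_j$ and a function $\psi$ of the remaining coordinates $z$, with $\|\psi\|_{C^m}\le C$, such that*
$$\mathcal X\cap5Q=\{t\le\psi(z)\}\cap5Q .$$

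**Definition 1** (Chart). A *chart map* is an injective $C$-Lipschitz map $\Psi:(0,1)^d\to(0,1)^d$ such that $J\le|\det D\Psi|\le CJ$ almost everywhere, for some $J>0$. A *chart* of an axis-parallel box $B$ is the image of a chart map, carried to $B$ by translating and rescaling the coordinates.

**Lemma 2.** *If $A$ is a chart of a box with sides $\ell_1,\dots,\ell_d$ and $f$ is Lipschitz, then*
$$\min_{a\in\mathbb R}\int_A(f-a)^2\le C\sum_i\ell_i^2\int_A(\partial_if)^2 .$$

*Proof.* Pull $f$ back to $(0,1)^d$. Preimages of null sets are null, so the chain rule holds almost everywhere. It bounds the squared gradient of the pullback by $C\sum_i\ell_i^2(\partial_if)^2$. Apply the Poincaré inequality on the cube and change variables on both sides. The factor $J$ cancels. $\square$

The next lemma straightens a polynomial with few charts.

**Lemma 3.** *Let $p(v)=q(v_2,\dots,v_d)-\ell v_1$, where $q$ is a polynomial of degree at most $m$, $\ell\ge c\epsilon$, and $|p|\le C$ on $(0,1)^d$. There are at most $\Lambda$ chart maps whose images cover all but volume $\epsilon^2$ of the cube, each satisfying*
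$$p(\Psi(\xi))=\alpha+\beta\xi_1$$
*for some numbers $\alpha$ and $\beta>0$.*

We can now prove our version of Sard's theorem. Let $\|\psi\|_{C^m}\le C$ and $\Omega=\{t<\psi(z)\}\cap5Q$. Fix a box shape with sides in $[c\epsilon,r_0]$ and diameter $w$, and fix its position in the $z$ coordinates. Let $B_s$ be the copy whose bottom face is at $t=s$. We consider only those $s$ with $B_s\subset5Q$.

**Lemma 4** (Few bad positions). *There is a finite union of intervals $\Sigma$ with $|\Sigma|\le\Lambda w^m$ such that the following hold.*

*(a) If $s\notin\Sigma$, then $\Omega\cap B_s$ is covered, up to volume $\epsilon^2|B_s|$, by at most $\Lambda$ charts of $B_s$ contained in $\Omega$.*

*(b) For every $s$, the set $\{t<\psi(z)-Cw^m\}\cap B_s$ has such a cover.*

*Proof.* Rescale $B_s$ to the unit cube, with $t$ as the first coordinate. Taylor expansion of $\psi$ turns $\Omega\cap B_s$ into $\{p+e>s\}$. Here $p$ is as in Lemma 3, and the remainder $e$ has supremum and Lipschitz constant at most $Cw^m$. Neither depends on $s$.

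In each chart of Lemma 3, this set becomes
$$U=\{\xi:\ \alpha+\beta\xi_1+\tilde e(\xi)>s\},$$
where $\tilde e=e\circ\Psi$ has supremum and Lipschitz constant at most $\delta=Cw^m$. Let $\Sigma$ be the union, over the charts, of the intervals $[\alpha+\beta-4\delta,\alpha+\beta+4\delta]$.

Take $s\notin\Sigma$ and put $\rho=\alpha+\beta-s$. If $\rho<-4\delta$, then $U$ is empty. If $\rho>4\delta$ and $\beta\le2\delta$, then $U$ is the whole cube.

In the remaining case, $\rho>4\delta$ and $\beta>2\delta$. The function defining $U$ then increases in $\xi_1$ at rate at least $\delta$. Hence $U=\{\xi_1>\tau(\xi')\}$ for a $1$-Lipschitz function $\tau\ge0$ of $\xi'=(\xi_2,\dots,\xi_d)$, and
$$\min\left\{1,\frac{\rho-\delta}{\beta}\right\}\le1-\tau\le\min\left\{1,\frac{\rho+\delta}{\beta}\right\}.$$
These bounds have ratio at most $5/3$. The map $\xi\mapsto(\tau(\xi')+(1-\tau(\xi'))\xi_1,\xi')$ is therefore a chart map onto $U$. Composing it with $\Psi$ proves (a).

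For (b), use the set $\{\alpha+\beta\xi_1>s+\delta\}$ in each chart. It is empty or a sub-box, it lies in $U$, and it contains $\{\alpha+\beta\xi_1+\tilde e>s+2\delta\}$. $\square$

### 4.2 BOUND ON THE APPROXIMATION ERROR

Keep $\psi$ and $\Omega$ as above. Put $\sigma=r_0b_0/4$ and $\Omega^-=\{t<\psi(z)-\sigma\}\cap3Q$.

**Lemma 5.** *There is a partition of $\Omega^-$ into at most $\Lambda N(\epsilon)$ sets with the following property. Suppose $f$ satisfies A2 and*
$$\int_\Omega(\partial_if)^2\le C(\lambda_i+\epsilon^2)\quad\text{for all }i.\tag{1}$$
*Then $\int_{\Omega^-}(f-g)^2\le\Lambda\epsilon^2$ for some $[-1,1]$-valued $g$ that is constant on each set.*

*Proof.* Use as levels the numbers $b=1,\frac12,\frac14,\dots$ that exceed $b_0$, followed by $b_0$ itself. At level $b$, use a grid of boxes with sides
$$\ell_i(b)=c_0\min\left\{b^{1/m},\ \epsilon/\sqrt{b\wedge\lambda_i}\right\}.$$
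These boxes have volume $c_0^db/N_b$ and diameter $w\le c_0\sqrt d\,b^{1/m}$, and their sides are at least $c_0\epsilon$. Choose the constant $c_0\le r_0$ so small that the margin $Cw^m$ in Lemma 4(b) is at most $\sigma$ at level $b_0$.

*Choosing the grids.* Call a box meeting $3Q$ *bad* if its height $s$ lies in the set $\Sigma$ of its column. Let $\ell$ be the side in direction $t$. Under a uniformly random shift of the grid in that direction, a column has on average at most $\Lambda b/\ell$ bad boxes. At most $C\ell N_b/b$ columns meet $3Q$. We may therefore fix a shift with at most $\Lambda N_b$ bad boxes.

*Choosing the boxes.* Let $\mathcal B_1$ contain all level-$1$ boxes meeting $3Q$. At each later level, let $\mathcal B_b$ contain the boxes that meet both $3Q$ and a bad box of the preceding level. Sides at consecutive levels differ by a factor of at most $2$, so each bad box contributes at most $C$ boxes. Thus
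$$\#\mathcal B_b\le\Lambda N(\epsilon),\qquad\Big|\bigcup\mathcal B_b\Big|\le\Lambda b.\tag{2}$$

Following a point of $3Q$ through the levels, we reach either a box of some $\mathcal B_b$ that is not bad, or a bad box of $\mathcal B_{b_0}$. Apply Lemma 4(a) to boxes of the first kind and Lemma 4(b) to those of the second. This gives at most $\Lambda N(\epsilon)$ charts inside $\Omega$, covering $\Omega^-$ up to volume $\Lambda\epsilon^2$.

*The error.* Assign each point to the first chart containing it, and let $g$ there be the mean of $f$ over that whole chart. The uncovered points form one further set, on which $g=0$. By Lemma 2, A2, (1) and (2), the charts of level $b$ contribute at most
$$\Lambda\sum_i\ell_i(b)^2\int_{\Omega\cap\bigcup\mathcal B_b}(\partial_if)^2\le\Lambda\sum_i\ell_i(b)^2\min\{b,\lambda_i+\epsilon^2\}\le\Lambda\epsilon^2 .$$
There are at most $\Lambda$ levels, which concludes the proof. $\square$

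The partition depends on the support and on the eigenvectors. We next show that searching over both is affordable.

**Lemma 6.** *There is a finite class $\mathcal G$ of $[-1,1]$-valued functions, with $\log\#\mathcal G\le\Lambda N(\epsilon)$, such that $\min_{g\in\mathcal G}\|g-f\|_\mu^2\le\Lambda\epsilon^2$ throughout $\mathcal P(\lambda)$.*

*Proof.* Take an $\epsilon$-net of orthonormal bases, of size at most $C\epsilon^{-C}$. In a basis within $\epsilon$ of an ordered eigenbasis of $G$, A4 gives (1) with $\mathcal X$ in place of $\Omega$. Cover $B(0,1)$ by $C$ disjoint cubes $Q$ of side $r_0$, and treat each separately.

Let $t$ and $\psi$ be given by Lemma 1. A bounded ball of $C^m$ on a $(d-1)$-dimensional cube has sup-norm $\sigma$-entropy at most $C\sigma^{-(d-1)/m}$ [12]. So a fixed list of $\exp(Cb_0^{-(d-1)/m})$ functions of bounded $C^m$ norm contains some $\psi_0$ with $\psi-\sigma\le\psi_0\le\psi$. Moreover,
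$$b_0^{-(d-1)/m}\le N(\epsilon).\tag{3}$$
This is trivial if $b_0=1$. Otherwise it holds because the factor $i=1$ of $N_{b_0}$ equals $1/b_0$.

The region of $5Q$ under $\psi_0$ lies in $\mathcal X$. Apply Lemma 5 to $\psi_0$ to get $g$, and round its values to multiples of $\epsilon$ in $[-1,1]$. Define $T$ on $Q$ to fix the points with $t<\psi_0(z)-\sigma$, and to decrease $t$ by $3\sigma$ at all other points. Then $T$ maps $\mathcal X\cap Q$ into the domain of $g$, and it is a translation on each of two pieces.

For points of $\mathcal X\cap Q$ that move, the segment from $x$ to $Tx$ lies in $\{\psi-5\sigma\le t\le\psi\}\cap3Q$. This subset of $\mathcal X$ has volume at most $Cb_0$. By Cauchy–Schwarz along these segments,
$$\int_{\mathcal X\cap Q}(f-f\circ T)^2\le Cb_0^2(b_0\wedge\lambda_1)\le C\epsilon^2 .$$
Hence $g\circ T$, set to zero where undefined, has squared error at most $\Lambda\epsilon^2$ on $\mathcal X\cap Q$.

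The approximant is specified by the basis and, for each $Q$, by $t$, $\psi_0$ and $\Lambda N(\epsilon)$ rounded values. Let $\mathcal G$ contain all functions so specified. Its size is as claimed by (3). $\square$

### 4.3 LOWER BOUND

Fix a smooth convex body $\mathcal X_0\subset\{x_1\le0\}\cap B(0,1/2)$ whose defining function $\phi_0$ equals $-x_1$ on a small cube $[-2r,2r]^d$. Write $\bar x=(x_2,\dots,x_d)$. If $\psi\ge0$ is supported in $[0,r]^{d-1}$ and has small $C^m$ norm, then
$$\mathcal X_\psi\triangleq\mathcal X_0\cup\{0<x_1\le\psi(\bar x)\}$$
satisfies A3. Indeed, take $\phi=\phi_0+\zeta(x_1)\psi(\bar x)$, where $\zeta$ is a smooth cutoff equal to $1$ on $[-r,r]$ and supported in $(-2r,2r)$. We let $\mu$ be uniform on $\mathcal X_\psi$.

For $b\in(0,1]$, build *arms of height $b$* as follows. Divide $[0,r]^{d-1}$ into cubes of side $w'=r/\lceil b^{-1/m}\rceil$, with centers $z_l$. Let $\chi$ be a smooth cutoff equal to $1$ on $[-\frac18,\frac18]^{d-1}$ and supported in $[-\frac14,\frac14]^{d-1}$. For a small constant $c_1$, put
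$$\psi=\sum_l\psi_l,\qquad\psi_l(\bar x)=c_1b\,\chi\big((\bar x-z_l)/w'\big).\tag{4}$$
Then $\|\psi\|_{C^m}\le Cc_1$. Arm $l$ contains the *block* $(0,c_1b)\times\big(z_l+w'[-\frac18,\frac18]^{d-1}\big)$.

**Lemma 7.** $\mathcal R_n(\lambda)\ge c\,\epsilon_n^2$.

*Proof.* Put $\epsilon=\epsilon_n$. If $\lambda_1<\epsilon^2$, then $N(\epsilon)=1$ and $\epsilon^2=1/n$. Testing between the constants $f=\pm\epsilon$ gives the bound.

Otherwise, let $b\ge b_0$ attain $N(\epsilon)$ and use the support (4). Put $\ell_i=\min\{b^{1/m},\epsilon/\sqrt{b\wedge\lambda_i}\}$, and call $i$ *active* if the second term attains the minimum. Since $\epsilon/\sqrt{b\wedge\lambda_1}\le b$, direction $1$ is active and $\ell_1\le b$. Cut every block into equal intervals of length $\asymp\ell_i$ in each active direction. The total number of cells is $\asymp b/\prod_i\ell_i=N(\epsilon)$.

To each cell attach a function $g_j$, equal to $a=c_2\epsilon/\sqrt b$ times one factor per coordinate:

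- In an active direction, the factor is the tent of height $1$ on the cell's interval.
- In an inactive direction, it equals $1$ within $w'/4$ of the arm's center and falls linearly to $0$ at distance $w'/2$.

The sets $\{g_j>0\}$ are disjoint. On $\mathcal X\cap\{g_j>0\}$ the inactive factors equal $1$, so they contribute nothing to the EGOP.

Let $f=\sum_j\pm g_j$. Every $\ell_i$ is at least $\ell_1\ge\epsilon/\sqrt b$, so A2 holds for small $c_2$. For inactive $i$ we have $G_{ii}=0$. For active $i$,
$$G_{ii}\le Cba^2/\ell_i^2\le Cc_2^2\lambda_i .$$
Since $G\preceq d\operatorname{diag}(G)$, all sign choices lie in $\mathcal P(\lambda)$ for small $c_2$.

Finally, $\|g_j\|_\mu^2\asymp a^2\prod_i\ell_i\asymp\epsilon^2/N(\epsilon)=1/n$. Flipping one sign therefore changes the law of the sample by a bounded Kullback–Leibler divergence. Assouad's lemma [17] gives risk at least $c\sum_j\|g_j\|_\mu^2\ge c\epsilon^2$. $\square$

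**Remark** (Convex supports). If $\mathcal X$ is convex, its intersection with any box satisfies the inequality of Lemma 2, by rescaling the Poincaré inequality for convex sets [1]. The level-$1$ grid then suffices, and gives risk at most $C\bar\epsilon_n^2\log n$. For the lower bound, use the construction above with $b=1$ on an interior cube, with no arms and with constant inactive factors. It gives $c\bar\epsilon_n^2$.

## 5 EVALUATION OF THE EGOP AS A METRIC

The estimator of Theorem 1 is an exhaustive search, and we make no claim that it is practical. We now ask how much the simple method of [16] can achieve.

For $M\succeq0$, let $f_{n,M}(x)$ average the $Y_i$ with $(X_i-x)^\top M(X_i-x)\le1$. If there are none, it averages all the $Y_i$. This is the $h$NN regressor of [16], with the bandwidth absorbed in $M$. Singular $M$ correspond to projection. A *metric rule* may choose $M$ as any function of $n$, $\mu$ and the true $G$.

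**Theorem 2.** *Let $1\le k<d$ and $\gamma=\min(3m,7)$. Let $\mathcal P_k$ contain the distributions satisfying A1–A4 with $\operatorname{rank}G\le k$. For $m\ne7/3$ and large $n$,*
$$\inf_{\text{metric rules}}\ \sup_{\mathcal P_k}\ \mathbb E\|f_{n,M}-f\|_\mu^2\asymp n^{-2/(2+k+2(d-k)/\gamma)} .$$
*For $m=7/3$, the same holds with an extra factor $\log n$ in the upper bound. For $m\ge7/3$, the lower bound holds on one fixed $C^\infty$ support.*

*Proof.* Define $h\le w$ by
$$h^2=w^\gamma=\frac1{nh^kw^{d-k}},\tag{5}$$
so that $h^2$ is the stated rate. The lower bound is Lemma 9.

For the upper bound, let $\Pi$ be the orthogonal projector onto a $k$-dimensional space containing the range of $G$. Take
$$M=h^{-2}\Pi+w^{-2}(I-\Pi),\qquad E=\{u:u^\top Mu\le1\}.$$
Let $\omega(x)$ be the supremum of $|f(x')-f(x)|$ over $x'\in(x+E)\cap\mathcal X$. Given the inputs, with $K$ of them in $x+E$, the mean squared error at $x$ is at most $\omega(x)^2+1/K$ if $K>0$, and at most $5$ otherwise. Averaging over the binomial variable $K$ gives
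$$\mathbb E\|f_{n,M}-f\|_\mu^2\le\int\omega^2\,d\mu+\frac Cn\int\frac{d\mu(x)}{\mu(x+E)} .$$
The last integral is at most the number of translates of $E/2$ needed to cover $\mathcal X$, hence at most $Ch^{-k}w^{-(d-k)}$. Conclude with Lemma 8 and (5). $\square$

**Lemma 8** (Bias). *For large $n$, $\int\omega^2\,d\mu\le C(h^2+w^\gamma)$, with an extra factor $\log(1/w)$ if $m=7/3$.*

**Lemma 9.** *For large $n$, every metric rule has worst-case risk at least $ch^2$ on $\mathcal P_k$.*

**Remark.** Suppose $G$ has rank $k$ and its nonzero eigenvalues are bounded below. Then $h^{-2}G+w^{-2}I$ is within constant factors of the matrix $M$ above, and the same proof applies. So the EGOP metric of [16] attains the rate of Theorem 2 once a ridge $h^{2-4/\gamma}I$ is added to $G$.

Table 1 illustrates the results. Weighting gains nothing from smoothness beyond $m=7/3$, and it is polynomially slower than the minimax rate for every $m$.

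*Table 1: The exponent $a$ in the rate $n^{-a}$, for $d=10$ and $k=1$. The usual guarantee for the Euclidean metric is $1/6$.*

| Support | Best metric | Minimax |
|---|---|---|
| $C^2$ boundary | $1/3$ | $2/5$ |
| $C^3$ boundary | $14/39$ | $1/2$ |
| $C^m$ boundary, $m\ge6$ | $14/39$ | $2/3$ |

## A Omitted proofs

*Proof of Lemma 1.* If $\phi$ has no zero in $5Q$, take $\psi$ constant. Otherwise, at such a zero, $|\partial_j\phi|\ge1/(L\sqrt d)$ for some $j$. Since $m>1$, half of this bound persists on a ball of constant radius $r_1$. If $r_0/r_1$ is a small enough constant, every line in direction $j$ through $5Q$ contains exactly one zero of $\phi$ in that ball. The implicit function theorem gives $\psi$. Differentiating $\nabla\psi=-\nabla_z\phi/\partial_t\phi$ bounds its $C^m$ norm. $\square$

Lemma 3 follows from a statement about semialgebraic families. The *complexity* of a semialgebraic set bounds its ambient dimension and the number and degrees of its defining polynomials, but not their coefficients. For a map, it refers to the graph. We use the following facts [9, 15], in which all bounds depend only on the complexity.

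- Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
- Semialgebraic sets have finite cylindrical cell decompositions, and their projections have semialgebraic sections.
- A semialgebraic map on an open set is $C^1$ outside a set of smaller dimension.
- A semialgebraic function of one variable has boundedly many monotone pieces.

Subscripts denote fibers over a parameter $a$.

**Lemma 10.** *Let $S\subset\mathbb R^e\times(0,1)^l$ and $F:S\to[0,1]^d$ be semialgebraic, and let $0<\eta<1/2$. There are at most $C\log^C(1/\eta)$ semialgebraic maps $\Phi:A_\Phi\times(0,1)^l\to(0,1)^l$, with $A_\Phi\subset\mathbb R^e$, each of complexity at most $C$, such that for every $a$ the maps $\Phi_a$ with $a\in A_\Phi$ satisfy:*

1. *Their images lie in $S_a$ and cover all but volume $\eta$ of it.*
2. *The $i$-th coordinate of $\Phi_a(\xi)$ is $\alpha_i+\beta_i\xi_i$, where $\alpha_i$ and $\beta_i>0$ are functions of $\xi_1,\dots,\xi_{i-1}$. The Jacobian $J=\prod_i\beta_i$ satisfies $\sup J\le C\inf J$.*
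3. *$\Phi_a$ and $F_a\circ\Phi_a$ are $C$-Lipschitz.*

*Here $C$ depends only on the complexities of $S$ and $F$.*

*Proof.* We use induction on $l$, the case $l=0$ being trivial. Regard the first coordinate $t$ of $(0,1)^l$ as a further parameter, and apply the induction hypothesis with accuracy $\eta'$. Fix one resulting map $\Phi'$, with Jacobian $J'$. Suppressing $a$, put
$$H(t,\xi)=\big(\Phi'_t(\xi),\,F(t,\Phi'_t(\xi))\big).$$
This map is bounded, and $C$-Lipschitz in $\xi$. We must control it in $t$.

Let $U$ be the open set of points near which $H$ is defined and $C^1$. Its complement in the domain has dimension less than $l$. So, apart from finitely many $t$, the fiber $U_t$ is dense in $(0,1)^{l-1}$. Call such $t$ *regular*. By the Lipschitz bound in $\xi$, $H$ is continuous at every $(t,\xi)$ with $t$ regular.

For $K>0$, let $T_K$ be the set of $t$ such that $\|\partial_tH(t,\xi)\|>K$ for some $\xi\in U_t$. Select such a point $\xi(t)$ semialgebraically. Apart from finitely many $t\in T_K$, the chain rule gives
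$$K<\left\|\frac d{dt}H(t,\xi(t))\right\|+C\|\xi'(t)\| .$$
Each coordinate of $H(t,\xi(t))$ and of $\xi(t)$ is bounded and has boundedly many monotone pieces, uniformly in $a$ and $K$. Integrating gives
$$|T_K|\le C/K.\tag{6}$$

Let $\xi^*$ be the center of the cube. Discard the irregular $t$, those in $T_{1/\eta'}$, and those with $J'(t,\xi^*)\le\eta'$. This loses volume at most $C\eta'$ from the image.

Label each remaining $(a,t)$ by the least integer $i\ge0$ with $t\notin T_{2^i}$, and by the dyadic interval containing $J'(t,\xi^*)\in(\eta',1]$. There are at most $C\log^2(1/\eta')$ labels, and each defines a set of bounded complexity. By cell decomposition, that set consists of boundedly many graphs over $a$, which we discard, and bands
$$\{a\in A,\ \alpha(a)<t<\alpha(a)+\beta(a)\}.$$
By (6), $\beta\le C2^{-i}$. For each band, define
$$\Phi_a(\xi_1,\xi)=\big(t,\Phi'_{a,t}(\xi)\big),\qquad t=\alpha(a)+\beta(a)\xi_1 .$$

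The Jacobian is $\beta J'$, so the second label gives property 2. Over a band, $H$ is continuous. On almost every line in direction $t$, it is $C^1$ outside a finite set, with derivative at most $2^i$. It is therefore $2^i$-Lipschitz in $t$, and $C$-Lipschitz in $\xi_1$. This gives property 3.

Summed over all $\Phi'$, the lost volume is at most $C\eta'\log^C(1/\eta')$. Taking $\eta'=c\eta^2$ gives property 1. $\square$

*Proof of Lemma 3.* Choose a constant $R>1+\sup|p|$. The map
$$\Theta(v)=\left(\frac{p(v)+R}{2R},v_2,\dots,v_d\right)$$
sends the cube injectively into itself, with constant absolute Jacobian $\ell/(2R)$. Apply Lemma 10, without parameters, to the image of $\Theta$, with $F=\Theta^{-1}$ and $\eta=\epsilon^2\ell/(4R)$. The maps $\Psi=F\circ\Phi$ are chart maps and miss volume at most $\epsilon^2$. The first coordinate of $\Phi$ is an increasing affine function of $\xi_1$, and hence so is $p\circ\Psi$. $\square$

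*Proof of Lemma 8.* We may assume $m\le3$. Use coordinates $x=(y,z)$, with $y$ in the range of $\Pi$. By A4, $\nabla_zf=0$ almost everywhere on $\mathcal X$. So $f$ is locally a function of $y$ in the interior of $\mathcal X$.

Fix a cube $Q$ with coordinate $t$ and function $\psi$ from Lemma 1. Let $x\in\mathcal X\cap Q$ and $x'=(y',z')\in\mathcal X$, with $\|y-y'\|\le h$ and $\|z-z'\|\le w$. To *lower* a point is to decrease its coordinate $t$.

Suppose first that $t$ is a $z$ coordinate. Lowering both points by $Cw$ leaves $f$ unchanged and places the segment between them in the interior. Hence $\omega(x)\le h$.

Now suppose $t$ is a $y$ coordinate. Let $\xi$ collect the other coordinates of $x$, and regard $\psi$ as a function of $z$ with the remaining $y$ coordinates fixed. Put $x''=(y,z')$. Then $|f(x')-f(x'')|\le h$ and $t\le\psi(z')+Ch$. Define
$$\kappa(\xi)=w^{m-2}+\mathbf 1\{m>2\}\,\|\nabla_z^2\psi(\xi)\| .$$
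On $B(z,4w)$, the gradient $\nabla_z\psi$ differs from $v=\nabla_z\psi(\xi)$ by at most $C_1\kappa w$.

*Steep points: $\|v\|\ge2C_1\kappa w$.* Put $e=v/\|v\|$ and follow the polygonal path
$$z\ \to\ z+3we\ \to\ z'+3we\ \to\ z'.$$
The function $\psi$ increases on the first segment and decreases on the last. On the middle segment, $\psi-\psi(z)\ge2w\|v\|-4w\|v\|/2=0$. Thus $\psi\ge t-Ch$ along the path. After lowering by $Ch$, the points $x$ and $x''$ are joined by an interior path with $y$ fixed. Hence $\omega(x)\le Ch$.

*Flat points: $\|v\|<2C_1\kappa w$.* Here $\psi$ varies by at most $D=C\kappa w^2$ on $B(z,w)$. If $t<\psi(z)-D$, the segment from $x$ to $x''$ is interior, and $\omega(x)\le h$. The other values of $t$ fill an interval of length at most $D$. For these, lowering by $2D$ gives $\omega(x)\le h+4D$.

Altogether,
$$\int_{\mathcal X\cap Q}\omega^2\le Ch^2+Cw^6\int_{\text{flat}}\kappa(\xi)^3\,d\xi .$$
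Points with $\kappa\le2w^{m-2}$ contribute at most $Cw^{3m}$. This settles $m\le2$.

For $m>2$, consider the flat points with $\kappa\in(K,2K]$, where $2w^{m-2}\le K\le C$. Use a grid of cubes of side $cK^{1/(m-2)}$. On any cube containing such a point, Hölder continuity gives $i,j$ with $|\partial_{z_i}\partial_{z_j}\psi|\ge cK$ throughout. Flatness requires $|\partial_{z_j}\psi|\le CKw$, which confines $z_i$ to an interval of length $Cw$ on each line. These points therefore have measure at most $CwK^{-1/(m-2)}$. Summing over dyadic $K$, they contribute at most
$$Cw^7\sum_KK^{3-1/(m-2)} .$$
This is $O(w^{3m})$ for $m<7/3$, $O(w^7\log(1/w))$ for $m=7/3$, and $O(w^7)$ for $m>7/3$. $\square$

*Proof of Lemma 9.* We use a support $\mathcal X_\psi$ from Section 4.3, with $\psi=\sum_l\psi_l$.

- If $m<7/3$, take the arms (4) with $b=w^m$.
- If $m\ge7/3$, take for each $j>k$ a fixed smooth cutoff $\chi_j$, equal to $1$ on a ball $B(p_j,\rho)$. Their supports are disjoint subsets of $[0,r]^{d-1}$. Let $\Delta_j$ be $x_j$ minus the corresponding coordinate of $p_j$. Use the arms $\psi_j^\pm=c_1\chi_j\max(\pm\Delta_j,0)^2$. Their sum is $C^\infty$.

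To each arm attach the function $g_l=\min\{\max(x_1,0),\psi_l(\bar x)\}$. On $\mathcal X$, its gradient is parallel to the first axis. Add *bulk* functions $g_l$ of $(x_1,\dots,x_k)$ alone: tents of height $h$ on disjoint cubes of side $h$, packed into $[-r,-r/2]\times[0,r]^{k-1}$.

The sets $\{g_l>0\}$ are disjoint. So for a small constant $c_3$, all the functions $f=c_3\sum_l\pm g_l$ give distributions in $\mathcal P_k$ *with the same $\mu$ and the same EGOP*. A metric rule must use one $M$ for all of them.

Put $E=\{u^\top Mu\le1\}\cap\overline{B(0,2)}$. This symmetric convex body defines the same neighbors as $M$. Let $K$ be the number of inputs in $x+E$, and let $\bar g_l(x)$ be the mean of $g_l$ over $(x+E)\cap\mathcal X$. Averaged over independent signs, the mean squared error at $x$ is at least
$$c_3^2\,\mathbb P(K>0)\sum_l\big(\bar g_l(x)-g_l(x)\big)^2+\mathbb E\,\frac{\mathbf 1\{K>0\}}{K}.\tag{7}$$

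Let $W_i=\max_{u\in E}|u_i|$. We use two facts.

- A slab of width $s$ orthogonal to axis $i$ holds at most a fraction $ds/W_i$ of $E$. Indeed, the central section is the largest, and $E$ contains the double cone over it.
- A point of $I=[-r,-r/2]\times[0,r]^{d-1}$ is at distance at least $r/2$ from $\partial\mathcal X$. There $x+(r/4)E\subset\mathcal X$, so $\mu(x+E)\asymp|E|$.

Fix a large constant $A$.

*Case 1: $|E|\le(2A)^dh^kw^{d-k}$.* If $n|E|$ is below a small constant, the estimator is constant outside a set of small mass. Each $f$ vanishes on a set of mass at least $c$, and has $|f|\ge ch$ on another such set. So the risk is at least $ch^2$.

Otherwise, for $x\in I$, the last term of (7) is at least $\mathbb P(K>0)^2/\mathbb EK\ge c/(n|E|)$. By (5), this is at least $ch^2$.

From now on, assume that Case 1 fails. Then $\mathbb P(K>0)\ge c$ wherever $\mu(x+E)\ge c|E|$.

*Case 2: $W_i>Ah$ for some $i\le k$.* On a constant fraction of $I$, some bulk function has $g_l(x)\ge h/2$. The two facts give $\bar g_l(x)\le Ch/A\le h/4$. Then (7) gives risk at least $ch^2$.

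If Case 2 fails too, the inequality $|E|\le2^d\prod_iW_i$ forces $W_j>Aw$ for some $j>k$.

*Case 3: Cases 1 and 2 fail, and $m<7/3$.* Divide the torus $\mathbb R^{d-1}/w'\mathbb Z^{d-1}$ into cubes of side $w'/16$. Over one of them lies a part of $(r/32)E$ of volume at least $c|E|$. Subtract one of its points. This gives $V\subset(r/16)E$, with $|V|\ge c|E|$, whose last $d-1$ coordinates are within $w'/16$ of the lattice in the sup norm.

Take $x$ with $x_1\in[c_1b/4,c_1b/2]$ and with $\bar x$ within $w'/16$ of a center $z_l\in[r/4,3r/4]^{d-1}$. Such points have mass at least $cb$. Since $W_1\le Ah=o(b)$, the set $x+V$ lies in the blocks, so $\mu(x+E)\ge c|E|$. Arm $l$ lies in a slab of width $w'$ orthogonal to axis $j$. Hence
$$\bar g_l(x)\le Cc_1b/A\le c_1b/8,\qquad g_l(x)\ge c_1b/4 .$$
By (7), the risk is at least $cb^3=ch^2$.

*Case 4: Cases 1 and 2 fail, and $m\ge7/3$.* Put $E'=(\rho/4)E$ and $s=\rho W_j/48$. Choose $u^*\in E'$ with $u^*_j=-12s$. The set $V=\frac12u^*+\frac14E'\subset E'$ has volume at least $c|E|$, and $u_j\le-3s$ on it.

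Take $x$ with $\bar x\in B(p_j,\rho/2)$, $\Delta_j\in[s,2s]$ and $x_1\in[c_1s^2/4,c_1s^2/2]$. These points lie in the arm $\psi_j^+$ and have mass at least $cs^3$. Since $W_1\le Ah=o(s^2)$, the set $x+V$ lies in the opposite arm $\psi_j^-$, at height at least $c_1s^2/8$. The function attached to that arm has $g_l(x)=0$ and $\bar g_l(x)\ge cs^2$. By (7), the risk is at least $cs^7\ge cw^7=ch^2$. $\square$
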